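# The Size of Decision Diagrams for the Control of Condorcet Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berghammer and Schnoor solve control by deleting voters by computing a binary decision diagram for the family of all sets of voters in which a given alternative wins. We determine the size of such diagrams, with one variable per voter. Let $n$ voters rank $m$ alternatives independently and uniformly at random, where $m\to\infty$ and $\log m=o(n)$. With probability tending to 1, the smallest diagram has $2^{(1+o(1))h}$ nodes, where $h=\min\{n,\,d\log_2(n/\sqrt d)\}$ for $d\le n$ and $h=n$ otherwise. Here $d=m-1$ for Condorcet winners, and $d=\binom m2$ for the uncovered set and for the Copeland, maximin, Kemeny and Schulze rules, among others. The same exponent is an upper bound for every election. The lower bound is unconditional, allows an adaptive variable order, and with $d=m-1$ holds for every Condorcet-consistent rule. For $m\to\infty$ with $m\le n^{1/9}$ we also prove superpolynomial lower bounds for DNNF circuits, for Condorcet winners and the uncovered set.

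## 1 Introduction

The organizer of an election may be able to change its result by excluding voters. For Condorcet winners, finding a smallest set of voters to exclude is NP-hard [1]. Such a result says little about typical elections, and so it is natural to try general-purpose solvers on the problem.

Berghammer and Schnoor [2] do this with relation algebra and the tool RelView, for Condorcet winners and for the uncovered set. Given an alternative $a^*$, their programs compute two families of sets of voters:

- the family *cand* of all $X$ such that $a^*$ wins if exactly the voters of $X$ take part;
- the family *sol* of the members of *cand* of maximum size.

Both are stored as binary decision diagrams. The hope is that this data structure discovers by itself what makes a typical instance easy. Whether it does depends on the size of the diagrams, which is not analysed in [2]. Later work used integer programming instead [11].

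We determine this size for uniformly random elections with $n$ voters and $m$ alternatives. All logarithms are binary, and we put
$$h(n,d)=\min\{n,\ d\log(n/\sqrt d)\}\quad\text{for } d\le n,\qquad h(n,d)=n\quad\text{for } d>n.$$
If $m\to\infty$ and $\log m=o(n)$, then with probability tending to 1 the smallest diagram for *cand* has $2^{(1+o(1))h(n,d)}$ nodes. Here $d=m-1$ for Condorcet winners, and $d=\binom m2$ for the uncovered set and the other rules listed after Definition 3.1. Three consequences in this range of $m$ stand out.

- To first order in the exponent, almost every election is a worst case, and nothing improves on the diagram that simply records the pairwise margins.
- For the uncovered set, $m\ge 2\sqrt{n/\log n}$ alternatives force $2^{(1-o(1))n}$ nodes. This is essentially the size of the full decision tree.
- Changing the rule does not help. For every Condorcet-consistent rule the lower bound holds with $d=m-1$, and with $d=\binom m2$ if the diagram has to name the winners.

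Section 5 treats the more succinct DNNF circuits, for $m\to\infty$ with $m\le n^{1/9}$. For the two winning conditions of [2], *cand* then has circuit size $n^{\Theta(m)}$ in almost all elections. For Condorcet winners even *sol* has superpolynomial size, although a single optimal solution is easy to find.

The closest earlier work is on the *compilation complexity* of voting rules, by Chevaleyre et al. [4] and Xia and Conitzer [15]. They ask how many bits are needed to summarize part of an electorate, and obtain bounds of order $m^2\log n$ for Condorcet-consistent rules and large $n$. From them we take the idea of separating two partial tallies by further ballots. In their setting these ballots can be chosen freely. In ours the election is fixed, and the diagram decides, adaptively, which voters are left for the end.

Our proof follows the usual method of counting subfunctions [14]. Bounds of the form $2^{(1-o(1))n}$ are known for functions designed for that purpose [12]. Related questions have been studied for the set of linear orders [9] and for random 2-CNF formulas [5]. We know of no earlier lower bound on the size of diagrams for election control.

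## 2 Preliminaries on Decision Diagrams

We identify a set $X\subseteq N=\{1,\dots,n\}$ with its characteristic vector $(x_1,\dots,x_n)$, and a family of sets with its Boolean function.

A *diagram* for a function $f$ on $2^N$ is a rooted acyclic graph. Each inner node tests a variable and has one outgoing edge for each outcome. The path determined by $X$ ends in a sink labelled $f(X)$, and no path tests a variable twice. These are the *free* diagrams, or read-once branching programs [14]. A diagram is *ordered* if all paths respect one order of the variables, as in RelView. We write $\operatorname{size}(f)$ for the least number of nodes of a free diagram for $f$.

A diagram is *complete* if every path from the root to a sink tests all variables. Then all paths to a given node test the same set of variables. The following fact is standard.

**Lemma 2.1.** *Every $f$ has a complete diagram with at most $(2n+1)\operatorname{size}(f)$ nodes.*

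*Proof.* For an inner node $u$, let $L(u)$ be the set of variables tested before $u$ on some path. For a sink put $L(u)=N$. On an edge from a node $u$ testing $x_i$ to a node $w$, insert dummy tests of the variables in $L(w)\setminus(L(u)\cup\{i\})$. Afterwards every path to $w$ tests each variable of $L(w)$ exactly once, and no other. ∎

A *DNNF* is a circuit of binary AND and OR gates over literals and constants in which the two inputs of each AND gate mention disjoint sets of variables [6]. A diagram with Boolean sinks translates into a DNNF of linear size. Fixing variables increases neither kind of size.

A *balanced rectangle* over a set $F$ is a family $\{X_1\cup X_2\mid X_1\in R_1,\ X_2\in R_2\}$, where $F$ is partitioned into $F_1,F_2$ with $|F_j|\ge|F|/3$ and $R_j\subseteq 2^{F_j}$. We use a theorem of Bova et al. [3]: *a family with a DNNF of size $s$ is a union of at most $s$ balanced rectangles*, whose partitions may differ.

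## 3 A Probabilistic Model of Condorcet Voting

An election consists of the voters $N$, a set $A$ of $m$ alternatives, and a linear order on $A$ for each voter. Let $v_i(a,b)=1$ if voter $i$ prefers $a$ to $b$, and $v_i(a,b)=-1$ otherwise. The *margin* of $a$ over $b$ in $X\subseteq N$ is $M_X(a,b)=\sum_{i\in X}v_i(a,b)$. For real weights $w_i$ we write $M_w=\sum_i w_iv_i$.

We say that $a$ *beats* $b$ if the margin is positive. A *Condorcet winner* beats all other alternatives. As in [2], $b$ *covers* $a$ if $b$ beats $a$ and everything that beats $b$ also beats $a$. The *uncovered set* consists of the alternatives that are not covered.

A *rule* assigns to each $X\subseteq N$ a possibly empty set $W(X)\subseteq A$ of winners. Thus $\mathit{cand}=\{X\mid a^*\in W(X)\}$. Three alternatives are *leading* in $X$ if each of them beats each of the remaining alternatives by more than the largest margin among the three.

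**Definition 3.1.** A rule is *Condorcet-consistent* if $W(X)=\{a\}$ whenever $a$ is the Condorcet winner of $X$. It is *cycle-respecting* if, in addition, the following holds for all distinct $a,b,c$. Consider the sets $X$ of odd size in which $a,b,c$ are leading and the margins $M_X(b,a)$, $M_X(a,c)$, $M_X(c,b)$ are positive. On these sets, whether $a\in W(X)$ depends only on the three margins, and $a\in W(X)$ if the first margin is strictly the smallest.

The uncovered set, the top cycle, and the Copeland, Slater, Banks, minimal covering and bipartisan sets select all members of a leading cycle. The maximin, Kemeny, Schulze and ranked pairs rules select the members whose defeat is smallest. So all these rules are cycle-respecting. All of them depend only on the margins.

In a *random election* the orders are independent and uniform. We generate them from independent utilities $U_{ia}$, uniform on $[-1,1]$, by $v_i(a,b)=\operatorname{sgn}(U_{ia}-U_{ib})$. We need two properties of this model. The first says that a set of voters, however it is selected, can be biased with respect to only a few alternatives.

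Fix $\varepsilon,\eta\in(0,1)$. Our *test functions* $f(u,s,t)$ are the following eighteen:

- $u$, $\ u^2$, $\ \operatorname{sgn}(u-s)$, $\ u\operatorname{sgn}(u-s)$, $\ u\operatorname{sgn}(s-t)$, and the indicator of $|u|>1-\varepsilon/4$;
- the indicators of the six strict orders of $u,s,t$;
- the averages of these six indicators over $t\in[-1,1]$.

Let $\bar f(s,t)$ be the average of $f$ over $u\in[-1,1]$. For the first six functions the averages are $0$, $\frac13$, $-s$, $\frac{1-s^2}2$, $0$ and $\frac\varepsilon4$. An alternative $b$ is *generic for* $T\subseteq N$ if
$$\Big|\sum_{i\in T}\big(f(U_{ib},U_{ir},U_{ir'})-\bar f(U_{ir},U_{ir'})\big)\Big|\le\eta n$$
for all test functions $f$ and all $r,r'\in A\setminus\{b\}$, where $r=r'$ is allowed.

**Lemma 3.1.** *Let $k=\lceil16/\eta^2\rceil$ and $K=3k$. With probability at least $1-2(36m^3)^k\exp(-\eta^2n/8)$, all alternatives are generic for $N$, and for every $T\subseteq N$ all but at most $K$ alternatives are generic for $T$.*

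*Proof.* By Hoeffding's inequality, the first claim fails with probability at most $36m^3\exp(-\eta^2n/8)$.

Suppose that more than $K$ alternatives are not generic for some $T$. Greedily choose $k$ of them, $b_1,\dots,b_k$, with witnesses $(f_j,r_j,r_j')$, such that $b_j\notin\{b_l,r_l,r_l'\}$ for all $l<j$. For suitable signs $\sigma_j$ the variables
$$Z_i=\sum_{j=1}^k\sigma_j\big(f_j(U_{ib_j},U_{ir_j},U_{ir_j'})-\bar f_j(U_{ir_j},U_{ir_j'})\big)$$
satisfy $\sum_{i\in T}Z_i>k\eta n$. Hence $\sum_{i\in N}|Z_i|>k\eta n$, a statement in which $T$ no longer occurs.

Now fix one of the at most $(36m^3)^k$ choices of alternatives, functions and signs. The $j$-th term of $Z_i$ has mean zero over $U_{ib_j}$, and the earlier terms do not involve this variable. So the terms are orthogonal, and $\mathbb E|Z_i|\le2\sqrt k\le k\eta/2$. The $|Z_i|$ are independent and at most $2k$. By Hoeffding's inequality their sum exceeds $k\eta n$ with probability at most $\exp(-\eta^2n/8)$. ∎

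The second property concerns the Fourier transform of a ballot. A *star* is a set $\Pi$ of pairs $(a^*,b)$ with a common first entry. A *clique* is a set $\Pi$ that contains one orientation of each pair from some $A_0\subseteq A$. Let $d=|\Pi|$, and let $y_i\in\{0,1\}^\Pi$ indicate the pairs of $\Pi$ with which voter $i$ agrees. With $e(t)=\exp(2\pi\mathrm{i}t)$, put
$$\varphi(\theta)=\mathbb E\,e(\theta\cdot y_i)\qquad\text{for }\theta\in Q=[-\tfrac12,\tfrac12]^\Pi .$$
We write $|\theta|$ for the Euclidean norm.

**Lemma 3.2.** *Let $\Pi$ be a star or a clique.*

*(a) There is an absolute constant $c_0>0$ with $|\varphi(\theta)|\le1-c_0\min\{|\theta|^2,1\}$ on $Q$.*

*(b) For each $\tau>0$ there are $L,d_0$ such that $|\varphi(\theta)|\le\tau$ whenever $d\ge d_0$ and at least $\tau d$ entries of $\theta\in Q$ have absolute value at least $L/\sqrt d$.*

*Proof.* For $p\in[0,1]$ and $|t|\le\frac12$ we have
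$$|1-p+p\,e(t)|^2=1-4p(1-p)\sin^2(\pi t)\le\exp(-16p(1-p)t^2).\tag{1}$$
For a star, the entries of $y_i$ are independent given $U_{ia^*}$, and their common mean $p$ is uniform on $[0,1]$. Thus $|\varphi(\theta)|\le\int_0^1\exp(-8p(1-p)|\theta|^2)\,dp$, which gives both claims.

(a) For a clique, split $A_0$ into $A_1,A_2$ so that the crossing pairs carry at least half of $|\theta|^2$. Reversing a pair and negating its entry of $\theta$ preserves $|\varphi|$. So we may assume that all crossing pairs lie in $A_1\times A_2$. We omit the voter index and let $U_b'$, for $b\in A_1$, be independent copies of the $U_b$. Two applications of the Cauchy–Schwarz inequality remove the factors that depend on one side only and give
$$|\varphi(\theta)|^4\le\mathbb E\prod_{c\in A_2}\Big|\mathbb E_u\,e\Big(\sum_{b\in A_1}\theta_{bc}(\mathbf 1[U_b>u]-\mathbf 1[U_b'>u])\Big)\Big|^2=\mathbb E\prod_{c\in A_2}(1-V_c).$$
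Here $V_c\in[0,1]$ is given by
$$V_c=\mathbb E_{I}\Big[1-\cos\Big(2\pi\sum_b\theta_{bc}\xi_b\Big)\Big],\qquad \xi_b=\mathbf 1[U_b\in I]-\mathbf 1[U_b'\in I],$$
where $I$ is the interval between two independent uniform points of $[-1,1]$.

Given $I$, the $\xi_b$ are independent, symmetric and bounded by 1. Put $\rho_c^2=\sum_b\theta_{bc}^2$. Applying (1) with $p=|I|/2$ gives $\mathbb EV_c=\Omega(\min\{\rho_c^2,1\})$. From $1-\cos x\le x^2/2$ and $\mathbb E(\sum_b\theta_{bc}\xi_b)^4\le3\rho_c^4$ we get $\mathbb EV_c^2=O(\min\{\rho_c^4,1\})$.

By the triangle inequality in $L^2$, the sum $V=\sum_cV_c$ satisfies $(\mathbb EV^2)^{1/2}=O(\mathbb EV)$. Also $\mathbb EV=\Omega(\min\{|\theta|^2,1\})$. By the Paley–Zygmund inequality, $V\ge\mathbb EV/2$ with probability $\Omega(1)$. Since $|\varphi(\theta)|^4\le\mathbb E\exp(-V)$, claim (a) follows.

(b) Choose $q$ with $(1-c_0)^q\le\tau/2$ and $L$ with $\tau L^2\ge2q^2$. Cut $[-1,1]$ into $q$ equal intervals, and condition on the interval in which each utility lies. This partitions $A_0$ into $q$ blocks. The orders inside the blocks are independent and uniform, and all other comparisons are fixed.

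Call a pair *large* if its entry of $\theta$ has absolute value at least $L/\sqrt d$. The number of large pairs inside a given block has mean at least $\tau d/q^2$. Its variance is $O(d^{3/2})$, because disjoint pairs are independent. By Chebyshev's inequality, for large $d$, with probability at least $1-\tau/2$ every block contains at least $\tau d/(2q^2)$ large pairs. In that case $\theta$ has norm at least 1 on every block. By (a), the conditional expectation of $e(\theta\cdot y_i)$ then has modulus at most $(1-c_0)^q\le\tau/2$. ∎

## 4 Decision Diagrams for Control by Deleting Voters

We begin with the upper bound, which needs no randomness.

**Theorem 4.1.** *Suppose that $f(X)$ depends only on the margins in $X$ of $d$ given pairs. For every election and every variable order, $f$ has an ordered diagram with at most $2^{n+1}$ nodes and, if $d\le n$, with at most $(n+1)(6n/\sqrt d)^d$ nodes. In particular, $\log\operatorname{size}(f)\le(1+o(1))h(n,d)$ as $n,d\to\infty$.*

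*Proof.* The first bound is that of the decision tree. For the second, use on each level one node for each vector of $d$ margins that can occur.

These vectors are integer points of $\sum_i[0,v_i]$, where $v_i\in\{\pm1\}^d$ and $[0,v_i]$ is a segment. Their number is at most the volume of $\sum_i[0,v_i]+[0,1]^d$. The volume of a sum of segments is the sum of the absolute determinants of all $d$-element subsets of the generators [13]. By Hadamard's inequality it is at most $\binom{n+d}{d}d^{d/2}\le(6n/\sqrt d)^d$. The last claim follows because $n/\sqrt d\ge\sqrt n$ for $d\le n$. ∎

For the lower bound fix $\delta\in(0,1)$. We choose further constants in this order:

1. $\varepsilon<1/10$, small in terms of $\delta$, as required in Lemma 4.2;
2. $\gamma=\varepsilon^3/256$, and $\eta$ equal to a sufficiently small absolute constant times $\gamma^2$;
3. $\nu>0$ sufficiently small and $m_0$ sufficiently large.

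Throughout, we assume $m_0\le m\le2^{\nu n}$. In particular, $n$ is large.

Given $a^*$, put $p_i=\frac12+\gamma U_{ia^*}$. A *prefix* is a pair $(S,Y)$ with $Y\subseteq S\subseteq N$ and $|S|=n-\lceil\varepsilon n\rceil$. It records that the voters of $S$ have been tested and those of $Y$ have been kept. A prefix is *typical* if
$$\Big|M_Y(a,b)-\sum_{i\in S}p_iv_i(a,b)\Big|\le2\eta n\qquad\text{for all }a\ne b.$$
First we show that the few untested voters suffice to bring almost any triple containing $a^*$ to the top, with prescribed margins.

**Lemma 4.1.** *Assume the conclusion of Lemma 3.1. Let $(S,Y)$ be typical, let $T=N\setminus S$, and let $b,c\ne a^*$ be distinct and generic for $T$. Let three odd integers of absolute value at most $10\eta n$ be given. Then there is $Z\subseteq T$ such that $Y\cup Z$ has odd size, its margins on $(a^*,b)$, $(b,c)$, $(c,a^*)$ are the given integers, and each of $a^*,b,c$ beats every remaining alternative by at least $\gamma^2n/2$.*

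*Proof.* We write $\approx$ for equality up to $O(\eta n)$, with an absolute constant. As all alternatives are generic for $N$, we have $M_N\approx0$ on all pairs and
$$M_p(a^*,r)\approx\gamma n/3,\qquad M_p(r,r')\approx0\qquad(r,r'\ne a^*).$$
Also, for every alternative $a$, at most $\varepsilon n/2$ voters have $|U_{ia}|>1-\varepsilon/4$. So at least $\varepsilon n/2$ voters of $T$ have $|U_{ia}|\le1-\varepsilon/4$. This has two consequences.

First, $g(a)=\frac1n\sum_{i\in T}(1-U_{ia}^2)/2$ lies between $\varepsilon^2/16$ and $1/2$ for every $a$.

Second, each of the six orders of $a^*,b,c$ is held by at least $(\gamma-2\eta)n$ voters of $T$. Indeed, as $c$ and $b$ are generic for $T$, we may average the indicator of the order over $U_{ic}$ and then over $U_{ib}$, with total error at most $2\eta n$. The average is at least $\varepsilon^2/128$ whenever $|U_{ia^*}|\le1-\varepsilon/4$.

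Put $\lambda=\gamma/(3g(a^*))$, so that $2\gamma/3\le\lambda\le\varepsilon/48$. Define weights by $w_i=\mathbf 1[i\in Y]$ for $i\in S$ and
$$w_i=p_i+\lambda(U_{ib}+U_{ic})\in[\tfrac14,\tfrac34]\qquad\text{for }i\in T.$$
Since the prefix is typical, $M_w\approx M_p+\lambda\sum_{i\in T}(U_{ib}+U_{ic})v_i$. Since $b$ and $c$ are generic for $T$, we obtain for all $r\notin\{a^*,b,c\}$:
$$\begin{aligned}
&M_w(a^*,r)\approx\gamma n/3\ge\gamma^2n,\\
&M_w(b,r)\approx M_w(c,r)\approx\lambda g(r)n\ge\gamma^2n,\\
&M_w(a^*,b)\approx M_w(a^*,c)\approx\gamma n/3-\lambda g(a^*)n=0,\\
&M_w(b,c)\approx\lambda(g(c)-g(b))n\approx0.
\end{aligned}$$
The last line uses $g(b)n\approx|T|/3\approx g(c)n$.

Put each $i\in T$ into $Z$ independently with probability $w_i$. By Hoeffding's inequality and $m\le2^{\nu n}$, there is an outcome in which $M_{Y\cup Z}\approx M_w$ on all pairs and, for each of the six orders, at least $\gamma n/8$ voters of $T$ with that order remain unused.

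If necessary, add one unused voter to make $|Y\cup Z|$ odd. Now all margins are odd. On the three pairs of the statement, the six orders give all vectors of $\{\pm1\}^3$ except $\pm(1,1,1)$. We have $(1,1,-1)+(1,-1,1)=(2,0,0)$, and similarly for the other coordinates and the opposite sign. So two unused voters can change any one of the three margins by $\pm2$ and leave the other two fixed. We reach the given integers after adding $O(\eta n)$ voters. By the choice of $\eta$, enough voters are available, and the margins over the remaining alternatives stay at least $\gamma^2n/2$. ∎

Next we show that every way of testing voters produces many different tallies. A *query tree* is a decision tree that tests exactly $n-\lceil\varepsilon n\rceil$ distinct variables on each path. Its leaves are prefixes. For a star or clique $\Pi$, the *tally* of $Y$ is $t(Y)=\sum_{i\in Y}y_i$, and the *signature* of $(S,Y)$ is $(S,t(Y))$. The proof bounds point probabilities by Fourier inversion, in the manner of Halász [10].

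**Lemma 4.2.** *Fix $a^*$ and a star or clique $\Pi$ whose size $d\le n$ is sufficiently large in terms of $\delta$. Let $h=h(n,d)$. With probability $1-2^{-\Omega_\delta(n)}$, the typical leaves of every query tree have at least $2^{(1-\delta/2)h}$ different signatures.*

*Proof.* Suppose the variables $x_i$ are independent, with means $p_i'$ satisfying $|p_i'-p_i|\le\eta$. Along the path through a query tree, the sums of $(x_i-p_i')v_i(a,b)$ form martingales. By Azuma's inequality,
$$\Pr[\text{the leaf is typical}]\ge1-m^2\exp(-\eta^2n/2)\ge7/8.\tag{2}$$
Let $C_0\ge1$ be a sufficiently large absolute constant. Below, $S$ ranges over the sets of size $s=n-\lceil\varepsilon n\rceil$.

**Case 1: $n\le C_0d\log n$.** Then $h\ge n/(2C_0)$. Also $\log d=(1-o(1))\log n$, and hence $\frac d2\log d\ge(1-o(1))h$.

Let $\chi_S$ be the probability that two independent uniform subsets of $S$ have the same tally. Fourier inversion gives $\chi_S=\int_Q\prod_{i\in S}\cos^2(\pi\theta\cdot y_i)\,d\theta$. We average over the election and apply Lemma 3.2(b) with $\tau=\delta/100$:
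$$\mathbb E\chi_S=\int_Q\Big(\frac{1+\operatorname{Re}\varphi(\theta)}2\Big)^sd\theta\le\Big(\frac{1+\tau}2\Big)^s+2^d\Big(\frac{2L}{\sqrt d}\Big)^{(1-\tau)d}.$$
The second term bounds the volume of the set of $\theta$ to which the lemma does not apply.

As $n/(2C_0)\le h\le n$, we can choose $\varepsilon$, depending only on $\delta$, such that for large $n$
$$\mathbb E\chi_S\le2^{-(1-\delta/8)h},\qquad\binom ns\le2^{\delta h/8},\qquad(1+2\gamma)^{2n}\le2^{\delta h/16}.$$
By Markov's inequality, with probability at least $1-2^{-\delta h/8}$ the election satisfies $\sum_S\chi_S\le2^{-(1-3\delta/8)h}$.

Fix such an election and a query tree, and draw the $x_i$ with means $p_i$. The probability of a signature $(S,t)$ is at most $(1+2\gamma)^n$ times the probability that a uniform subset of $S$ has tally $t$. So the squares of the probabilities of all signatures sum to at most $2^{-(1-7\delta/16)h}$. By (2) and the Cauchy–Schwarz inequality, the typical leaves have at least $(7/8)^22^{(1-7\delta/16)h}\ge2^{(1-\delta/2)h}$ signatures.

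**Case 2: $n>C_0d\log n$.** Then $h=d\log(n/\sqrt d)$. We first show that, with probability $1-2^{-\Omega(n)}$,
$$\sum_{i\in S}\sin^2(\pi\theta\cdot y_i)=\Omega(n\min\{|\theta|^2,1\})\qquad\text{for all }S\text{ and all }\theta\in Q.\tag{3}$$

For $|\theta|\ge\frac14$, Lemma 3.2(a) gives $\mathbb E\sin^2(\pi\theta\cdot y_i)\ge2c_1$ with an absolute constant $c_1>0$. Hence $\sin^2(\pi\theta\cdot y_i)\ge c_1$ with probability at least $c_1$. Except with probability $\exp(-c_1n/8)$, this inequality holds for at least $c_1n/2$ voters.

Take a union bound over a net of these $\theta$ with mesh $c_1/(2\pi d)$ in the maximum norm. The net has $O(d)^d$ points, so for large $C_0$ the failure probability is $2^{-\Omega(n)}$. Outside this event, every $\theta\in Q$ with $|\theta|\ge\frac14$ has at least $c_1n/2$ voters with $\sin^2(\pi\theta\cdot y_i)\ge c_1/2$. If $\varepsilon<c_1/5$, each $S$ contains at least $c_1n/4$ of them, which proves (3) for these $\theta$. For $0<|\theta|<\frac14$, choose an integer $j$ with $\frac14\le j|\theta|\le\frac12$ and use $|\sin jx|\le j|\sin x|$.

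Fix an election satisfying (3). Since $\sin^2x\le x^2$, all eigenvalues of $\Gamma_S=\sum_{i\in S}y_iy_i^{\mathsf T}$ are $\Omega(n)$. Moreover, let the $x_i$ be independent with means in $[\frac14,\frac34]$. By Fourier inversion, the identity in (1), and (3), we have for every $t$
$$\Pr\Big[\sum_{i\in S}x_iy_i=t\Big]\le\int_Q\exp\Big(-\tfrac14\sum_{i\in S}\sin^2(\pi\theta\cdot y_i)\Big)d\theta\le O(1/n)^{d/2}+2^{-\Omega(n)}\le O(1/n)^{d/2}.\tag{4}$$
The last step again uses that $C_0$ is large.

To spread the tallies further, we make the means random as well. Let $G$ be a standard Gaussian vector in $\mathbb R^\Pi$, let $\sigma=\eta/(\sqrt d\log n)$, and put $p_i'=p_i+\sigma G\cdot y_i$. With probability at least $7/8$, all $|p_i'-p_i|$ are at most $\eta$. If so, draw the $x_i$ with means $p_i'$ and follow the query tree to a leaf $(S,Y)$. The vector
$$R=\sum_{i\in S}(x_i-p_i')y_i=t(Y)-\sum_{i\in S}p_iy_i-\sigma\Gamma_SG$$
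is a sum of martingale differences, so $\mathbb E|R|^2\le nd/4$. Call the experiment *successful* if it reaches a typical leaf with $|R|\le\sqrt{nd}$. By (2) and Markov's inequality, this has probability at least $\frac78\cdot\frac58>\frac12$.

Fix a signature $(S,t)$. Success with this signature requires $\sigma\Gamma_SG$ to lie in a fixed ball of radius $\sqrt{nd}$, whose volume is $O(n)^{d/2}$. The density of $G$ is at most 1, so this has probability at most $O(1/(\sigma\sqrt n))^d$. Given $G$, success also requires the event in (4). Altogether it has probability at most $O(1/(\sigma n))^d$. The typical leaves therefore have at least
$$\tfrac12\,\Omega\Big(\frac{\eta n}{\sqrt d\log n}\Big)^d\ge2^{(1-\delta/2)h}$$
signatures, where we used $h\ge\frac d2\log n$. ∎

Together, the two lemmas give our main result.

**Theorem 4.2.** *For every $\delta>0$ there are $m_0$ and $\nu>0$ with the following property. If $m_0\le m\le2^{\nu n}$, then with probability at least $1-2^{-\nu n}$ a random election satisfies, for all rules $W$ and all $a^*\in A$:*

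*(i) If $W$ is Condorcet-consistent, then $\log\operatorname{size}(\mathit{cand})\ge(1-\delta)\,h(n,m-1)$.*

*(ii) If $W$ is cycle-respecting, then $\log\operatorname{size}(\mathit{cand})\ge(1-\delta)\,h(n,\binom m2)$.*

*(iii) If $W$ is Condorcet-consistent, then the function $X\mapsto W(X)$ has $\log\operatorname{size}(W)\ge(1-\delta)\,h(n,\binom m2)$.*

*Proof.* For (i), let $\Pi$ be a star with centre $a^*$. For (ii) and (iii), let $\Pi$ be a clique on a set containing $a^*$. In both cases we choose $d=|\Pi|$ as large as possible subject to $d\le n$. If $\Pi$ does not involve all alternatives, then $d\ge n/2$ and $h(n,d)=n$. So $h=h(n,d)$ is always the value in the claim. For small $\nu$, a union bound shows that with the stated probability the conclusions of Lemma 3.1 and Lemma 4.2 hold, the latter for all $a^*$ and both choices of $\Pi$.

Take a complete diagram for the function in question, and unfold its first $n-\lceil\varepsilon n\rceil$ levels into a query tree. All leaves that come from one node have the same set $S$. Let $B$ be the set of alternatives other than $a^*$ that are not generic for $N\setminus S$, so $|B|\le K$. Call a pair of $\Pi$ *exceptional* if it meets $B$ or, in (ii) and (iii), if it contains $a^*$. There are at most $2(K+1)\sqrt d$ exceptional pairs.

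We claim that two typical leaves $(S,Y)$, $(S,Y')$ from the same node have the same tally, provided that $|Y|=|Y'|$ and their tallies agree on the exceptional pairs.

Suppose not. All margins of $Y$ and $Y'$ differ by even numbers of absolute value at most $4\eta n$, and they differ on some pair of $\Pi$ that is not exceptional. We use Lemma 4.1 to prescribe three margins of $Y\cup Z$. By the choice of $\eta$, the triple is then leading in both $Y\cup Z$ and $Y'\cup Z$. Both sets have odd size.

*(i)* We may assume that $M_Y(a^*,b)>M_{Y'}(a^*,b)$ with $b$ generic. Choose a further generic alternative $c\ne a^*$ and an odd integer $\omega\in(5\eta n,10\eta n]$. Prescribe $M(a^*,b)=1$ and $M(a^*,c)=M(b,c)=\omega$. Then $a^*$ is the Condorcet winner of $Y\cup Z$, and $b$ is that of $Y'\cup Z$.

In the other two cases there are generic $b,c\ne a^*$ with $M_Y(c,b)>M_{Y'}(c,b)$, while $Y$ and $Y'$ agree on the margins of $b$ and $c$ over $a^*$.

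*(ii)* Prescribe $(M(b,a^*),M(a^*,c),M(c,b))=(1,3,x)$. Here $x=1$ if $a^*$ wins in a leading cycle with margins $(1,3,1)$, and $x=3$ otherwise. Then $a^*\in W(Y\cup Z)$. In $Y'\cup Z$ the first two margins are the same and the third is at most $x-2$. If it is negative, then $b$ is the Condorcet winner. If it is positive, then it is 1 and $x=3$. In both cases $a^*\notin W(Y'\cup Z)$.

*(iii)* Prescribe $M(c,b)=M(c,a^*)=M(b,a^*)=1$. Then $c$ is the Condorcet winner of $Y\cup Z$, and $b$ is that of $Y'\cup Z$.

In each case the function takes different values on $Y\cup Z$ and $Y'\cup Z$, although these sets lead to the same sink. This proves the claim.

Consequently, the typical leaves from one node have at most $(n+1)^{1+2(K+1)\sqrt d}$ signatures. By Lemma 2.1 and Lemma 4.2, the logarithm of the size is at least
$$(1-\delta/2)h-O(K\sqrt d\log n).$$
Finally, $\sqrt d\log n\le h\cdot\max\{(\log n)/\sqrt n,\ 2/\sqrt d\}$. So the error term is at most $\delta h/2$ if $m_0$ is large. ∎

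For $m\to\infty$ and $\log m=o(n)$, Theorem 4.1 matches (i) when winning means being a Condorcet winner. It matches (ii) and (iii) for all rules that depend only on the margins.

Since $h(n,d)=(1-o(1))n$ for $d\ge2n/\log n$, the size $2^{(1-o(1))n}$ is reached at $m\sim2n/\log n$ for Condorcet winners and at $m\sim2\sqrt{n/\log n}$ for the uncovered set. The number $2n/\log n$ is familiar from coin weighing [7], where a set also has to be recovered from sums.

The lower bounds persist if any number of arbitrary voters are added to the $n$ random ones, because deleting the added voters only fixes variables.

## 5 The Representations Remain Large if Circuits Are Allowed

A DNNF can guess a reason why $a^*$ wins and then verify it. For the uncovered set this lowers the exponent from order $m^2\log n$ to order $m\log n$. We show that for $m\le n^{1/9}$ no further saving is possible. The proofs use the following family.

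Let $F$ be the edge set of the multigraph that has $\ell$ parallel copies of each edge of $K_{k,k}$, where $\ell$ is even. Put $z=|F|/2$. A set $X\subseteq F$ is *regular* if $\deg_X(r)=k\ell/2$ for every vertex $r$. Note that a set of size $z$ is regular as soon as all its degrees are at most $k\ell/2$.

**Lemma 5.1.** *Let $k$ be sufficiently large and $\ell\ge k^3$. If the members of size $z$ of a family $\mathcal G\subseteq2^F$ are exactly the regular sets, then every DNNF for $\mathcal G$ has size at least $\ell^{k/200}$.*

*Proof.* Consider a balanced rectangle inside $\mathcal G$, with partition $F_1,F_2$. Suppose it contains regular sets $X,X'$ with $|X\cap F_1|=|X'\cap F_1|$. Then $(X'\cap F_1)\cup(X\cap F_2)$ is a member of $\mathcal G$ of size $z$, and thus regular. So $X\cap F_1$ and $X'\cap F_1$ have the same degrees. Hence the regular sets of the rectangle have at most $|F|+1\le\ell^2$ different degree vectors on $F_1$.

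By the theorem of Bova et al., it now suffices to show the following. For a uniformly random regular set $X$, the set $X\cap F_1$ has any given degree vector with probability at most $\ell^{-k/100}$.

Put $w=\lfloor\ell/10\rfloor$. An edge of $K_{k,k}$ is *$j$-heavy* if at least $w$ of its copies lie in $F_j$. Every edge is heavy for some $j$, and for each $j$ at least $7k^2/30$ edges are $j$-heavy.

We greedily choose $q=\lfloor k/25\rfloor$ vertex-disjoint 4-cycles, each containing a 1-heavy edge and a different 2-heavy edge. This is possible because the vertices already used meet at most $4k^2/25$ edges, and any two of the remaining edges lie on a 4-cycle of unused vertices. For each edge of these cycles we select a *bundle* of $w$ copies, all in $F_1$ or all in $F_2$, such that both kinds occur on every cycle.

Condition on the part of $X$ outside the bundles. The cycles are then independent. On one cycle, the numbers of copies that $X$ takes from the four bundles have the form $a_1+j,\ a_2-j,\ a_3+j,\ a_4-j$. The probability $\pi(j)$ is proportional to the product of the four corresponding binomial coefficients. Some vertex of the cycle meets one bundle of each kind. So the given degree vector determines $j$.

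For $a\in[w/4,3w/4]$ and $1\le i\le\sqrt w$ we have $\binom w{a+i}\binom w{a-i}=\Omega\big(\binom wa^2\big)$. Thus, if the four numbers determined by $j$ lie in this interval, then $\pi(j+i)+\pi(j-i)=\Omega(\pi(j))$ for all these $i$. It follows that $\pi(j)=O(1/\sqrt\ell)$.

It remains to bound the probability that some bundle has a count outside $[w/4,3w/4]$. For a uniform subset of $F$ it is at most $8q\exp(-w/8)$. The regular sets form a fraction at least $(\ell+1)^{-k^2}$ of all subsets, since we may take half the copies of every edge. So the probability in question is at most
$$O(1/\sqrt\ell)^q+8q(\ell+1)^{k^2}\exp(-w/8)\le\ell^{-k/100}.\qquad∎$$

**Theorem 5.1.** *There are constants $m_0$ and $\alpha>0$ such that the following holds for $m_0\le m\le n^{1/9}$.*

*(a) For Condorcet winners and for the uncovered set, cand has a DNNF of size at most $n^{2m}$ in every election.*

*(b) With probability tending to 1 as $n\to\infty$, a random election requires DNNF size at least $n^{\alpha m}$ for cand, for both winning conditions and every $a^*$.*

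*(c) There are an election and an alternative $a^*$ for which every Condorcet-consistent rule requires DNNF size at least $n^{\alpha m}$ for cand.*

*Proof.* (a) For Condorcet winners, use Theorem 4.1. The alternative $a^*$ is uncovered if and only if every $b\ne a^*$ can be given a *parent* in one of two ways:

- the parent is $a^*$, and $M_X(a^*,b)\ge0$;
- the parent is an alternative $c$ whose own parent is $a^*$, and $M_X(c,b)>0$.

There are at most $m^{m-1}$ choices of parents, and each involves $m-1$ margins. Take the disjunction of the diagrams given by Theorem 4.1.

(b) Put $k=\lfloor(m-2)/2\rfloor$, $\ell=2\lfloor\sqrt n/2\rfloor$ and $P=z-k\ell-1$. Use $2k$ alternatives other than $a^*$ as vertices, and let $c\ne a^*$ be a further alternative. Alternatives that are not vertices have degree 0.

By Chernoff's inequality, with probability tending to 1 every way of filling $j\le4$ given positions of a ballot occurs at least $n/(2m^j)$ times. This number is at least $\ell$ for $j\le4$ and at least $k^2\ell$ for $j\le2$. So all voters used below exist. All other voters are deleted.

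For Condorcet winners, represent the copies of an edge $\{r,r'\}$ by $\ell$ voters whose ballots begin with $r,r',a^*$. Keep $P$ voters who rank $a^*$ last. If a set $X\subseteq F$ of size $z$ joins them, the margin of $a^*$ over $r$ is $k\ell+1-2\deg_X(r)$. So $a^*$ is the Condorcet winner exactly if $X$ is regular.

For the uncovered set, represent the copies of $\{r,r'\}$ by voters whose ballots begin with $r,r',c$ and end with $a^*$. Keep $z+P$ voters whose ballots end with $a^*,c$, and $z$ voters whose ballots begin with $a^*,c$. Let $X\subseteq F$ of size $z$ join them. Then $a^*$ beats $c$, every $r\notin\{a^*,c\}$ beats $a^*$, and the margin of $c$ over $r$ is $k\ell+1-2\deg_X(r)$. Such an $r$ covers $a^*$ if and only if $c$ does not beat it. So $a^*$ is uncovered exactly if $X$ is regular.

In both cases Lemma 5.1 gives the claim.

(c) We arrange the first construction of (b) as a caterpillar profile (cf. [8]). Number the alternatives other than $a^*$. On every ballot, list those above $a^*$ in decreasing order and those below $a^*$ in increasing order. This leaves the margins of $a^*$ unchanged, and gives $M(r,r')=M(r,a^*)$ whenever $r>r'$.

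The number $z+P$ of participating voters is odd. So if $a^*$ is not the Condorcet winner, then the highest-numbered alternative that beats $a^*$ is. Hence Lemma 5.1 applies to every Condorcet-consistent rule. We fill the election up to $n$ voters arbitrarily. ∎

A program might try to compute *sol* without building *cand*. For Condorcet winners this does not lead to polynomial size either.

**Theorem 5.2.** *Let $m\to\infty$ with $m\le n^{1/9}$, fix $a^*$, and let winning mean being a Condorcet winner. For every constant $C$, with probability tending to 1, every DNNF for sol in a random election has size greater than $n^C$.*

*Proof.* Fix a sufficiently large $k>1000C$, and put $D_b=M_N(b,a^*)$ for $b\ne a^*$. Given the utilities of $a^*$, the $D_b$ are independent and identically distributed sums of $n$ independent signs. Their mean is $-\sum_iU_{ia^*}$ and their variance is $\sum_i(1-U_{ia^*}^2)$. With probability tending to 1, the mean is $o(\sqrt{n\log m})$ and the variance is $(\frac23+o(1))n$.

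By the Berry–Esseen theorem, the distribution function of $D_b$ is then within $O(n^{-1/2})=o(1/m)$ of a normal one. So with probability tending to 1:

- the $2k+1$ largest of the $D_b$ are all $(1+o(1))\sqrt{\frac43n\ln m}$;
- any two of the $D_b$ differ by at least $n^{1/4}$, since this fails with probability $O(m^2n^{-1/4})$.

Let $D$ be the largest $D_b$. As in Theorem 5.1, we may assume that every ballot ending of length at most three occurs at least $n/(2m^3)>D+1$ times.

Suppose we delete a set $Y$ of voters, of whom $y_b$ prefer $a^*$ to $b$. The margin of $a^*$ over $b$ becomes $|Y|-2y_b-D_b$. So at least $D+1$ deletions are needed, and deleting $D+1$ voters who rank $a^*$ last succeeds. Thus $Y$ is optimal if and only if $|Y|=D+1$ and $y_b\le u_b$ for all $b$, where $u_b=(D-D_b)/2$ is an integer.

As vertices take the $2k$ alternatives whose values $D_b$ come next after $D$. They satisfy $n^{1/4}/2\le u_b=o(D)$. Put $\ell=2\lfloor n^{1/5}\rfloor$, and represent the copies of an edge $\{r,r'\}$ by $\ell$ voters whose ballots end with $a^*,r,r'$.

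For each vertex $r$, delete $u_r-k\ell/2$ voters whose ballots end with $a^*,r$. These are $o(D)$ voters in total. Then delete voters who rank $a^*$ last until $D+1-z$ voters are deleted. Keep all other voters outside $F$.

If we now keep a set $X\subseteq F$ of size $z$, the result lies in *sol* exactly if $F\setminus X$ is regular, that is, if $X$ is regular. Lemma 5.1 gives size at least $\ell^{k/200}>n^C$. ∎

## 6 Conclusion

For uniformly random elections with $m\to\infty$ and $\log m=o(n)$, we have determined the first-order exponent of the size of decision diagrams for control by deleting voters. The result covers Condorcet winners and all cycle-respecting rules that depend only on the margins. In this model the diagrams find no structure beyond the margins, whatever the variable order.

The bounds are asymptotic, and they concern the representation of all successful or all optimal control actions. They do not say that one such action is hard to find. In the range of Theorem 5.2, an optimal action is found by counting, while the output computed in [2] has superpolynomial size. So this method can fail on instances that are easy.

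Two questions remain open. The first is whether, for Condorcet winners, the DNNF size of *cand* is $2^{\Theta(h(n,m-1))}$ in the whole range of Theorem 4.2. The second is how large the diagrams are for correlated preferences, such as those of spatial models.
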